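\documentclass[reqno,12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Luzin's problem for wavelets]{Wavelet series converging to infinity: Luzin's problem for compactly supported wavelets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For real orthonormal multiresolution wavelets $\psi$ on $\R$, with $\psi$ and its scaling function bounded and compactly supported, we determine when a wavelet series can converge to $+\infty$ on a set of positive measure. The answer depends only on the order of summation and on the sign of the polynomials $\sum_k\psi(x+k)z^k$. For every extremal phase Daubechies wavelet other than the Haar wavelet, each measurable function with values in $[-\infty,+\infty]$ is almost everywhere the sum of a wavelet series, summed by levels or with each level read from right to left. If the levels are read from left to right, infinite sums occur only on null sets.
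\end{abstract}
\maketitle

\section{Introduction}

Let $\D^j$ be the family of intervals $I^j_k=[k2^{-j},(k+1)2^{-j})$, $k\in\Z$, and write $\psi_I(x)=2^{j/2}\psi(2^jx-k)$ for $I=I^j_k$. Throughout the paper $\psi$ is the orthonormal wavelet of a multiresolution analysis with orthonormal scaling function $\varphi$. We assume that $\varphi$ and $\psi$ are real, bounded, and zero outside $[0,\ell]$, where $\ell$ is an integer. This covers the Haar wavelet and all the Daubechies wavelets \cite{Dau}.

We study the series
\begin{equation}\label{eq:series}
\sum_{j\geq0}\sum_{k\in\Z}c_{jk}\,\psi(2^jx-k)
\end{equation}
with arbitrary real coefficients. At a given point each level $j$ has finitely many nonzero terms. Put
\[
d_j(x)=\sum_kc_{jk}\psi(2^jx-k),\qquad s_j=\sum_{0\le i<j}d_i .
\]
There are three natural ways of summing \eqref{eq:series}. In summation \emph{by levels} the partial sums are the $s_j$. In summation \emph{from left to right} we add the terms one at a time, level after level, with $k$ increasing in each level. In summation \emph{from right to left} we do the same with $k$ decreasing.

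Aimar and G\'omez \cite{AG} consider wavelet series and kernels with independent random coefficients. They obtain convergence from Kolmogorov's Three Series Theorem, and they find that smooth wavelets and the Haar wavelet behave alike. When the coefficients are independent and symmetric there is a clean alternative at each point: almost surely, either the series converges or its partial sums are unbounded in both directions. We ask whether this alternative holds at almost every $x$ for \emph{every} choice of the coefficients, and whether smooth wavelets still behave like the Haar wavelet.

This is the wavelet form of a problem of Luzin \cite{Luz}, who asked whether a trigonometric series can converge to $+\infty$ on a set of positive measure. Menshov \cite{Men} showed that every finite measurable function is almost everywhere the sum of a trigonometric series, and Konyagin \cite{Kon} answered Luzin's question in the negative. The answer is also negative for the Haar system (Talalyan and Arutyunyan \cite{TA}, Gundy \cite{Gun}), for the Franklin system (Gevorkyan \cite{Gev}) and for orthonormal spline systems \cite{GKP}. Positive answers are known for specially constructed or rearranged orthonormal systems \cite{OT,Pog}. We know of no earlier answer for the Daubechies wavelets.

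Our criterion involves the polynomials
\[
Z(x,z)=\sum_{k\ge0}\psi(x+k)z^k,\qquad x\in[0,1).
\]
By the sign of $Z(x,\cdot)$ at $0$ we mean the sign of its lowest nonzero coefficient, and by its sign at $\infty$ that of its highest nonzero coefficient. Both are zero for the zero polynomial. For $z\in[0,\infty]$ we say that $\psi$ is \emph{one-signed at $z$} if the sign of $Z(x,\cdot)$ at $z$ is nonnegative for almost every $x$, or nonpositive for almost every $x$. To each method of summation we attach a set of parameters,
\begin{equation}\label{eq:Lambda}
\Lambda=\begin{cases}[0,\infty]&\text{by levels},\\ \{\infty\}&\text{from left to right},\\ \{0\}&\text{from right to left}.\end{cases}
\end{equation}

We prove three results. First, if $\psi$ is one-signed at no point of $\Lambda$, then every series \eqref{eq:series} converges at almost every point where its partial sums are bounded on one side (Theorem~\ref{thm:onesided}). Second, if $\psi$ is one-signed at some point of $\Lambda$, then every measurable $f:\R\to[-\infty,+\infty]$ is almost everywhere the sum of such a series (Theorem~\ref{thm:main}). Together these solve Luzin's problem for our class of wavelets and for the three methods. Third, every extremal phase Daubechies wavelet with at least two vanishing moments is one-signed at $0$ and not at $\infty$ (Theorem~\ref{thm:daub}). For these standard bases, then, the answer by levels is the opposite of the one for the Haar system, and the answer term by term depends on the direction in which the levels are read.

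Section~\ref{sec:tools} collects the tools. Section~\ref{sec:ae} gives the deterministic counterpart of the Three Series Theorem. Sections~\ref{sec:onesided} and~\ref{sec:infinite} prove the two halves of the criterion, and Section~\ref{sec:daub} applies it to the Daubechies wavelets.

\section{Summability kernels and sets of uniform density}\label{sec:tools}

We recall from \cite{Dau} that $\int\psi=0$, and that the projection $P_jg=\sum_{|I|>2^{-j}}\langle g,\psi_I\rangle\psi_I$ has kernel $2^j\sum_k\varphi(2^jx-k)\varphi(2^jy-k)$. Hence
\begin{equation}\label{eq:kernel}
|P_jg(x)|+\sum_{I\in\D^j}|\langle g,\psi_I\rangle\psi_I(x)|\le C2^j\int_{|y-x|\le\ell2^{-j}}|g(y)|\,dy .
\end{equation}
By the Hardy--Littlewood maximal theorem and the density of finite sums, the expansion of any $g\in L^2(\R)$ converges to $g$ almost everywhere by each of the three methods. See also \cite{KKR}.

Let $\mathcal V_j$ be the space of all functions $a+\sum_ka_k\varphi(2^jx-k)$ with arbitrary real $a$ and $a_k$. Both $\varphi$ and $\psi$ are finite combinations of the functions $\varphi(2x-k)$. Thus $\mathcal V_j\subset\mathcal V_{j+1}$ and $s_j\in\mathcal V_j$.

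\begin{lemma}\label{lem:local}
There are $\delta_0>0$ and $C_0$ such that, if $v\in\mathcal V_j$, $I\in\D^j$ and $|I\setminus E|\le\delta_0|I|$, then
\[
\|v\|_{L^\infty(I)}\le\frac{C_0}{|I|}\int_{I\cap E}|v|
\qquad\text{and}\qquad
\int_{I\setminus E}|v|\le\frac12\int_{I\cap E}|v| .
\]
\end{lemma}
\begin{proof}
We may take $I=[0,1)$. The restrictions to $I$ of the elements of $\mathcal V_0$ form a finite dimensional space of bounded functions. Hence
\[
\|v\|_{L^\infty(I)}\le C\int_I|v|\le C\int_{I\cap E}|v|+C\delta_0\|v\|_{L^\infty(I)} .
\]
Both inequalities follow with $C_0=2C$ and $\delta_0=1/(4C)$.
\end{proof}

Let $E$ be a bounded measurable set. We call a nonempty compact set $F\subset E$ a \emph{core} of $E$ if for all $R,\delta>0$ we have, for every sufficiently large $j$,
\begin{equation}\label{eq:core}
\bigl|[y-R2^{-j},y+R2^{-j}]\setminus E\bigr|\le\delta2^{-j}\qquad\text{for all }y\in F.
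\end{equation}
By the Lebesgue density theorem and Egorov's theorem, countably many cores cover almost all of $E$. So a property holds almost everywhere on $E$ as soon as it holds almost everywhere on each core.

\section{The almost everywhere convergence of the series}\label{sec:ae}

Set
\[
\sigma(x)^2=\sum_{j,k}c_{jk}^2\,\psi(2^jx-k)^2 .
\]
If the terms of \eqref{eq:series} receive independent random signs, the series converges almost surely at $x$ exactly when $\sigma(x)<\infty$. Up to a null set, the original series converges at the same points. Theorems of this kind are due to Gundy \cite{Gun} for the Haar system and to Gundy and Kazarian \cite{GK} for spline wavelets. We include a proof for our class, based on the same idea of stopping the series.

\begin{theorem}\label{thm:three}
For any series \eqref{eq:series} and any of the three methods, the following conditions are equivalent at almost every $x$:
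\begin{enumerate}[\rm(a)]
\item $\sigma(x)<\infty$;
\item the series converges at $x$ to a finite sum;
\item $\sup_j|s_j(x)|<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given a compact set $F$, let $\mathcal N$ be the set of indices $(j,k)$ with $\dist(k2^{-j},F)\le(\ell+1)2^{-j}$. The \emph{stopped series} is the part of \eqref{eq:series} indexed by $\mathcal N$. It has finitely many terms in each level, all supported in one bounded set. The discarded terms vanish on $F$.

Suppose that $\sigma$ is bounded on a bounded set $E$, and let $F$ be a core of $E$. By \eqref{eq:core} we have $\int_E\psi(2^jx-k)^2dx\ge2^{-j-1}$ for $(j,k)\in\mathcal N$ with $j$ large. Since $\int_E\sigma^2<\infty$, this gives
\begin{equation}\label{eq:l2}
\sum_{(j,k)\in\mathcal N}2^{-j}c_{jk}^2<\infty .
\end{equation}
So the stopped series is the expansion of an $L^2$ function and converges almost everywhere. This proves that (a) implies (b). Clearly (b) implies (c).

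Suppose now that the $s_j$ are uniformly bounded on a bounded set $E$, and let $F$ be a core. By Lemma~\ref{lem:local} there is a constant $M$ such that, for all $j$,
\[
|s_j|\le M\quad\text{a.e. on }\{x:\dist(x,F)\le(4\ell+2)2^{-j}\}.
\]
Hence the numbers $c_{jk}=2^j\int s_{j+1}(x)\psi(2^jx-k)\,dx$ are bounded on $\mathcal N$.

Let $\tilde s_J$ be the sum of the levels $j<J$ of the stopped series. Fix $x$, and let $m$ be the number of these levels for which $2^j\dist(x,F)\le1$. The levels $j<m$ contribute exactly $s_m(x)$, and $|s_m(x)|\le M$. A later level contributes only if $1<2^j\dist(x,F)\le2\ell+1$, which leaves a bounded number of bounded terms. Thus the $\tilde s_J$ are uniformly bounded, and therefore bounded in $L^2$. This gives \eqref{eq:l2}, and so $\int_F\sigma^2<\infty$.
\end{proof}

\section{Partial sums bounded on one side. The case of $Z$ changing sign}\label{sec:onesided}

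If $\psi$ is not one-signed at $0$, there are $\eta>0$ and sets $A^+,A^-\subset[0,\ell]$ of positive measure such that
\begin{equation}\label{eq:ends}
\pm\psi(x)\ge\eta\quad\text{and}\quad\psi(x-n)=0\ \text{ for all integers }n\ge1,\qquad x\in A^\pm .
\end{equation}
If $\psi$ is not one-signed at $\infty$, the same holds with $x+n$ in place of $x-n$.

For $c\in\R^\Z$ write $G_c=\sum_kc_k\psi(\cdot-k)$. We first show that the negative part $G_c^-$ controls the coefficients. The fixed point step in the proof is the usual one from the Krein--Rutman theorem.

\begin{lemma}\label{lem:negative}
Assume that $\psi$ is one-signed at no point of $[0,\infty]$. Then there are $L,C,\delta>0$ such that
\[
|c_0|\le C\int_{[-L,L]\setminus B}G_c^-
\]
for every $c\in\R^\Z$ and every measurable set $B$ with $|B|\le\delta$.
\end{lemma}
\begin{proof}
Take $x\in k+A^\pm$, with the sign opposite to that of $c_k$. By \eqref{eq:ends},
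\[
\eta|c_k|\le-c_k\psi(x-k)\le G_c^-(x)+\|\psi\|_\infty\sum_{n=1}^\ell|c_{k-n}| .
\]
We integrate this over $(k+A^\pm)\setminus B$, and argue in the same way at $\infty$. If $|B|$ is small enough we get, for both choices of sign,
\begin{equation}\label{eq:rec}
|c_k|\le C\sum_{n=1}^\ell|c_{k\pm n}|+C\int_{[k,k+\ell]\setminus B}G_c^- .
\end{equation}

Suppose that the lemma is false. Then there are sequences $c^{(n)}$ and sets $B_n$ with
\[
\sum_{|k|\le\ell}|c^{(n)}_k|=1,\qquad|B_n|\le\frac1n,\qquad\int_{[-n,n]\setminus B_n}G_{c^{(n)}}^-\le\frac1n .
\]
By \eqref{eq:rec} and induction on $|k|$, each coordinate of $c^{(n)}$ is bounded in $n$. A subsequence converges coordinatewise to some $c\ne0$. The corresponding functions converge uniformly on bounded sets, so $G_c\ge0$ almost everywhere. Hence the cone $\mathcal K=\{c:G_c\ge0\text{ a.e.}\}$ is not $\{0\}$. It is closed in $\R^\Z$ and invariant under the shift $(Sc)_k=c_{k+1}$.

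Put $\mu(c)=\int_0^{2\ell}G_c$. For $c\in\mathcal K$ and $0\le k\le\ell$ we have
\[
|c_k|=\Bigl|\int G_c(x)\psi(x-k)\,dx\Bigr|\le\|\psi\|_\infty\,\mu(c).
\]
Then \eqref{eq:rec} gives $|c_k|\le C_k\mu(c)$ for every $k\in\Z$. So $\mu>0$ on $\mathcal K\setminus\{0\}$, and $\mathcal K\cap\{\mu=1\}$ is nonempty, compact and convex. The continuous map $c\mapsto Sc/\mu(Sc)$ sends this set into itself, and has a fixed point by the Schauder--Tychonoff theorem. A fixed point has the form $c_k=c_0z^{-k}$ with $c_0\neq0$ and $0<z<\infty$. Then $c_0Z(\cdot,z)=G_c\ge0$ almost everywhere on $[0,1)$, contrary to the hypothesis.
\end{proof}

The next proposition replaces the maximal inequality for positive martingales. We add up the levels lying above a Lipschitz graph of small slope, and show that little mass crosses the graph sideways. The model is Carleson's theorem \cite{Car} on harmonic functions bounded below in cones. Condition \eqref{eq:dom} takes the place of Harnack's inequality.

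\begin{proposition}\label{prop:flux}
Let $E$ be a bounded measurable set, and let $a$ be a constant such that $u_j=s_j+a\ge0$ on $E$ for all $j$. Suppose that there are $L\ge\ell$ and $C_1,\delta>0$ such that, with $B_{jk}=[(k-L)2^{-j},(k+L)2^{-j}]$,
\begin{equation}\label{eq:dom}
2^{-j}|c_{jk}|\le C_1\min\Bigl\{\int_{B_{jk}\cap E}u_j,\ \int_{B_{jk}\cap E}u_{j+1}\Bigr\}
\quad\text{whenever }|B_{jk}\setminus E|\le\delta2^{-j}.
\end{equation}
Then $\sup_ju_j<\infty$ almost everywhere on $E$.
\end{proposition}
\begin{proof}
In this proof $C$ depends only on $\psi$, $L$ and $C_1$. Let $K\ge32L$ be large in terms of these. Fix a core $F$ of $E$. Choose $j_0\ge1$ so that \eqref{eq:core} holds for $j\ge j_0-1$, with $R=8K$ and with $\min\{\delta,\delta_0\}$ in place of $\delta$. Set
\[
\Gamma=\int_{\dist(x,F)\le8K}\bigl(|u_{j_0-1}|+|u_{j_0}|\bigr)<\infty .
\]

Let $\rho$ be any $1$-Lipschitz function with $\rho\ge\dist(\cdot,F)$ and $\inf\rho>0$, and put $t_j=2^j\rho/K$. The function $t_j$ varies by at most $1/16$ on each $B_{jk}$ and on each $I\in\D^j$. If $j\ge j_0-1$ and such an interval meets $\{t_j\le6\}$, then \eqref{eq:dom}, or Lemma~\ref{lem:local} respectively, applies to it.

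Let $\chi(t)$ equal $1$ on $[0,1]$, $2-t$ on $[1,2]$, and $0$ for $t\geq2$. Put
\[
\theta_j=\chi(t_j),\qquad w_j=\theta_{j-1}-\theta_j\ge0 .
\]
Both functions have Lipschitz constant at most $2^j/K$. Also $w_j$ vanishes outside $\{1\le t_j\le4\}$, and $w_j\ge1/4$ on $\{5/4\le t_j\le7/2\}$. Define
\[
X=\sum_{j>j_0}\int_Ew_ju_j,\qquad Y=\sum_{j\ge j_0}\int_{E\cap\{3/4\le t_j\le6\}}u_j .
\]
Since $\inf\rho>0$, both sums have finitely many nonzero terms. We shall show that $Y\le C\Gamma$, whatever $\rho$ is.

\emph{Step 1: $Y\le C(X+\Gamma)$.} Let $\alpha_j$ be the integral of $u_j$ over $E\cap\{5/4\le t_j\le7/2\}$. Then $\sum_{j\ge j_0-1}\alpha_j\le4X+\Gamma$. We split the $j$th term of $Y$ into three parts.

The part where $3/2\le t_j\le3$ is at most $\alpha_j$.

Where $3/4\le t_j\le3/2$ we have $3/2\le t_{j+1}\le3$, and we use $u_j\le u_{j+1}+|d_j|$. The intervals $B_{jk}$ that meet this set lie in $\{5/4\le t_{j+1}\le7/2\}$ and have bounded overlap. By the second bound in \eqref{eq:dom}, this part is at most $C\alpha_{j+1}$.

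Where $3\le t_j\le6$ we have $3/2\le t_{j-1}\le3$, and we use $u_j\le u_{j-1}+|d_{j-1}|$. By the first bound in \eqref{eq:dom} at level $j-1$, this part is at most $C\alpha_{j-1}$. Summing in $j$ finishes the step.

\emph{Step 2: $Y\le C\Gamma$.} Since $d_j=u_{j+1}-u_j$, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{j>j_0}\int_\R w_ju_j=\int_\R\theta_{j_0}u_{j_0}+\sum_{j\ge j_0}\int_\R\theta_jd_j .
\end{equation}
Because $\int\psi=0$, the integral of $\theta_j(x)\psi(2^jx-k)$ has modulus at most $C2^{-j}/K$, and it vanishes unless $B_{jk}$ meets $\{1\le t_j\le2\}$. By \eqref{eq:dom}, the right side of \eqref{eq:abel} is at most $\Gamma+CY/K$.

On the left side we must control the integrals outside $E$, where $u_j$ may be negative. If $I\in\D^j$ meets $\{w_j>0\}$, Lemma~\ref{lem:local} gives
\[
\int_{I\setminus E}w_j|u_j|\le\frac12\,\sup_Iw_j\int_{I\cap E}u_j\le\frac12\int_{I\cap E}\Bigl(w_j+\frac1K\Bigr)u_j .
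\]
So the left side of \eqref{eq:abel} is at least $X/2-Y/K$. With Step~1 we obtain
\[
\frac X2\le\Gamma+\frac CK(X+\Gamma).
\]
As $K$ is large and $X$ is finite, $X\le C\Gamma$. Hence $Y\le C\Gamma$.

\emph{Step 3: the choice of $\rho$.} Let $F_1$ be a nonempty compact subset of $F$ on which $\sup_ju_j=\infty$. It suffices to prove $|F_1|=0$. We may assume that $F_1$ avoids the null set of points $x$ with $u_j(x)>\|u_j\|_{L^\infty(I)}$ for some $j$, where $x\in I\in\D^j$.

Fix $\lambda>0$. For each $x\in F_1$ choose $j(x)\ge j_0$ with $u_{j(x)}(x)>\lambda$. By compactness and Vitali's lemma there are finitely many points $x_i\in F_1$ with the following property. If $j_i=j(x_i)$ and $r_i=2K2^{-j_i}$, then the intervals $(x_i-r_i,x_i+r_i)$ are disjoint and $|F_1|\le6\sum_ir_i$. Take
\[
\rho(x)=\max\Bigl\{\dist(x,F),\ \max_i\,(r_i-|x-x_i|),\ \min_ir_i\Bigr\}.
\]
Then $\rho(x_i)=r_i$, that is, $t_{j_i}(x_i)=2$. The intervals $I_i\in\D^{j_i}$ containing the points $x_i$ are disjoint, and $I_i\subset\{3/4\le t_{j_i}\le6\}$. By Lemma~\ref{lem:local},
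\[
C\Gamma\ge Y\ge\sum_i\int_{I_i\cap E}u_{j_i}\ge\frac{\lambda}{C_0}\sum_i2^{-j_i}\ge\frac{\lambda|F_1|}{12C_0K}.
\]
Letting $\lambda\to\infty$ we get $|F_1|=0$.
\end{proof}

\begin{theorem}\label{thm:onesided}
Fix a method of summation, and let $\Lambda$ be given by \eqref{eq:Lambda}. Assume that $\psi$ is one-signed at no point of $\Lambda$. Then every series \eqref{eq:series} converges to a finite sum at almost every point where its partial sums are bounded below or bounded above. The same conclusion holds without any sign condition for series with $\sup|c_{jk}|<\infty$.
\end{theorem}
\begin{proof}
It suffices to consider a bounded set $E$ on which all the partial sums are at least $1-a$, for some constant $a$. At each point the $s_j$ are among the partial sums, so $u_j=s_j+a\ge1$ on $E$. By Proposition~\ref{prop:flux} and Theorem~\ref{thm:three}, we only need to verify \eqref{eq:dom}. For bounded coefficients this is immediate from $u_j\ge1$.

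For summation by levels, note that $d_j^-\le u_j$ and $d_j^+\le u_{j+1}$ on $E$. After rescaling, Lemma~\ref{lem:negative} applied to $d_j$ and to $-d_j$ gives the two bounds in \eqref{eq:dom}.

Consider summation from left to right. The bound by $u_{j+1}$ follows from Lemma~\ref{lem:local} and the formula $2^{-j}c_{jk}=\int u_{j+1}(x)\psi(2^jx-k)\,dx$. For the bound by $u_j$, take the sets $A^\pm$ associated with $\infty$ as in \eqref{eq:ends}. If $2^jx-k\in A^\pm$, the terms of level $j$ that precede the $k$th vanish at $x$. So $s_j(x)+c_{jk}\psi(2^jx-k)$ is a partial sum. Choosing the sign opposite to that of $c_{jk}$, we obtain
\[
\eta|c_{jk}|\le u_j(x)\qquad\text{for }x\in E\cap2^{-j}(k+A^\pm).
\]
If $\delta\le\frac12\min\{|A^+|,|A^-|\}$, integration gives the required bound. Summation from right to left is symmetric.
\end{proof}

For the Haar wavelet $Z(x,z)=\psi(x)$ takes both signs for every $z$. So Theorem~\ref{thm:onesided} contains the results of \cite{TA,Gun} on the convergence of Haar series to $+\infty$.

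\section{Series with infinite sums. The case of $Z$ of one sign}\label{sec:infinite}

We fix a method of summation. By a \emph{block} we mean a finite sum of terms of the form in \eqref{eq:series}, and its partial sums are taken according to that method.

Suppose that $\psi$ is one-signed at $z\in\Lambda$. Replacing $\psi$ by $-\psi$ if needed, we assume that the sign is nonnegative. Let $\Pi$ be the $1$-periodic extension of the set of $x\in[0,1)$ at which the sign is positive. It has positive measure. This is clear for $z=0,\infty$. For other $z$ it follows from orthonormality and the identity
\begin{equation}\label{eq:exp}
\sum_kz^{-k}\psi(x+n-k)=z^{-n}Z(x,z),\qquad x\in[0,1),\ n\in\Z .
\end{equation}

\begin{lemma}\label{lem:positive}
Under this assumption, let $A$ be a bounded measurable set and let $\varepsilon>0$. There is a constant $b$ such that for every large $j$ there is a block $Q$ in the single level $j$, with coefficients bounded by $b$, which satisfies the following outside a set of measure at most $\varepsilon$.
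\begin{enumerate}[\rm(i)]
\item If $x\notin A$, every term of $Q$ vanishes at $x$.
\item If $x\in A$, the partial sums of $Q$ at $x$ are nonnegative and $Q(x)\ge\one_\Pi(2^jx)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\gamma>0$. If $0<z<\infty$, put $\zeta=z$. If $z=\infty$, we take $\zeta$ large. In that case the sums over $k\le k_1$ in \eqref{eq:exp}, with $\zeta$ in place of $z$, are positive multiples of $\sum_{m\ge n-k_1}\psi(x+m)\zeta^m$. For almost every $x$ these are all nonnegative once $\zeta$ is large enough. If $z=0$, we take $\zeta$ small and use the sums over $k\ge k_1$.

In every case we find $\zeta\in(0,\infty)$ and $\kappa>0$ with the following property. Outside a $1$-periodic set of density at most $\gamma$, the partial sums of $\sum_k\zeta^{-k}\psi(x-k)$ are nonnegative, and the full sum is at least $\kappa\zeta^{-\lfloor x\rfloor}\one_\Pi(x)$.

Choose an integer $q>\ell/\gamma$. Put $b_k=\kappa^{-1}\max\{1,\zeta^q\}\zeta^{-k}$ for $0\le k<q$, and extend this sequence with period $q$. For $\ell\le x<q$ only the indices $0\le k<q$ contribute to $\sum_kb_k\psi(x-k)$. So, outside a $q$-periodic set $B$ of density at most $2\gamma$, this series has nonnegative partial sums and its sum is at least $\one_\Pi$.

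Take a finite union of bounded intervals $U$ with $|U\triangle A|<\gamma$, and let
\[
Q(x)=\sum_{k:\,k2^{-j}\in U}b_k\psi(2^jx-k).
\]
Then (i) and (ii) hold except on $U\triangle A$, within distance $\ell2^{-j}$ of $\partial U$, and on $\{x\in U:2^jx\in B\}$. As $j\to\infty$, the upper limit of the measure of these sets is at most $\gamma+2\gamma(|A|+\gamma)$. This is less than $\varepsilon$ for small $\gamma$.
\end{proof}

Finite values are handled by a standard correction argument of Menshov type, which needs no sign condition.

\begin{lemma}\label{lem:correct}
Let $n\ge1$, and let $g$ be a finite measurable function vanishing outside $[-n,n]$. There is a constant $b$ such that for every large $j_1$ there is a block $Q$ with levels at least $j_1$ and coefficients bounded by $b$ which satisfies, outside a set of measure at most $Cn2^{-n}$,
\[
|Q-g|\le4^{-n}\qquad\text{and}\qquad Q^*\le C2^n\bigl(|g|+4^{-n}\bigr).
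\]
Here $Q^*$ is the largest modulus of a partial sum of $Q$, and $C$ depends only on $\psi$.
\end{lemma}
\begin{proof}
After changing $g$ on a set of measure $2^{-n}$, we may assume that it is continuous and supported in $[-n-1,n+1]$. Let $j_1$ be so large that $g$ varies by at most $4^{-n}$ over any distance $\ell2^{-j_1}$.

Let $r$ be the $1$-periodic function equal to $1-2^n\one_{[0,2^{-n})}$ on $[0,1)$. For integers $\nu\geq1$ put $g_\nu(x)=g(x)r(\nu x)$. Then $|g_\nu|\le2^n|g|$, and $g_\nu=g$ outside a set of measure $(2n+2)2^{-n}$. Since $r$ has mean zero, $g_\nu\to0$ weakly in $L^2$, and hence $P_{j_1}g_\nu\to0$ in measure.

Take $Q=P_{j_2}g_\nu-P_{j_1}g_\nu$, with first $\nu$ and then $j_2$ so large that $|Q-g_\nu|\le4^{-n}$ outside a set of measure $2^{-n}$. The coefficients of $Q$ are bounded by $2^n\|g\|_\infty\|\psi\|_1$, and the estimate for $Q^*$ follows from \eqref{eq:kernel}.
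\end{proof}

\begin{theorem}\label{thm:main}
Fix a method of summation, and let $\Lambda$ be given by \eqref{eq:Lambda}. The following are equivalent.
\begin{enumerate}[\rm(A)]
\item The wavelet $\psi$ is one-signed at some point of $\Lambda$.
\item Some series \eqref{eq:series} converges to $+\infty$ on a set of positive measure.
\item Every measurable $f:\R\to[-\infty,+\infty]$ is almost everywhere the sum of a series \eqref{eq:series}.
\end{enumerate}
When these hold and $M_j\ge0$ is any sequence tending to infinity, the series in {\rm(C)} can be chosen with $|c_{jk}|\le M_j$. When they fail, a measurable function is almost everywhere the sum of a series \eqref{eq:series} if and only if it is finite almost everywhere.
\end{theorem}
\begin{proof}
Clearly (C) implies (B), and (B) implies (A) by Theorem~\ref{thm:onesided}.

Assume (A), and let $E_\pm=\{f=\pm\infty\}$ and $E_0=\{|f|<\infty\}$. We build the series in stages $n=1,2,\dots$. At stage $n$ we add three blocks, in this order:
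\begin{enumerate}[(1)]
\item the block of Lemma~\ref{lem:positive} for $E_+\cap[-n,n]$, with $\varepsilon=2^{-n}$;
\item the negative of the corresponding block for $E_-\cap[-n,n]$;
\item the block $Q_n$ of Lemma~\ref{lem:correct} for the function $g_n$ that equals $f-S$ on $E_0\cap[-n,n]$ and zero elsewhere, where $S$ is the sum of all the preceding blocks.
\end{enumerate}
In both lemmas $b$ is fixed before the levels are chosen. So we can place each block after all the earlier ones, and in levels where $M_j\ge b$. By the Borel--Cantelli lemma, almost every $x$ avoids the exceptional sets of all large stages. Fix such an $x$, and let $n$ be large.

If $x\in E_0$, the terms of the first two blocks vanish at $x$. The error after stage $n-1$ is at most $4^{1-n}$, so $|g_n(x)|\le4^{1-n}$ and $Q_n^*(x)\le C2^{-n}$. Hence the series converges to $f(x)$.

If $x\in E_+$, then $g_n(x)=0$, and the bounds $Q_n^*(x)\le C2^{-n}$ are summable. The terms of the second block vanish at $x$. The first block, in level $j_n$ say, has nonnegative partial sums and adds at least $\one_\Pi(2^{j_n}x)$. So the series tends to $+\infty$ provided that $2^{j_n}x\in\Pi$ infinitely often. This holds almost everywhere. Indeed, the functions $\one_\Pi(2^{j_n}\cdot)$ converge weakly on bounded sets to the positive constant $|\Pi\cap[0,1]|$, so a set on which they all vanish from some index on is null. The set $E_-$ is treated in the same way. This proves (C), with the bound on the coefficients.

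If $f$ is finite almost everywhere, only the blocks $Q_n$ are needed, and these do not use (A). Together with the failure of (B), this gives the last assertion.
\end{proof}

By Theorem~\ref{thm:onesided}, the sequence $M_j$ cannot be replaced by a bounded one. Infinite sums do not require large orthonormal coefficients, however. Take $M_j=j$ and keep only the terms whose supports meet $[0,1]$. The resulting series represents $f$ on $[0,1]$, and its coefficients $2^{-j/2}c_{jk}$ with respect to the $\psi_I$ are $p$-summable for every $p>2$.

\section{The case of the Daubechies wavelets}\label{sec:daub}

Let $N\ge2$. We recall the following facts from Chapters~6 and~7 of \cite{Dau}. The extremal phase scaling function and wavelet with $N$ vanishing moments are continuous, are supported in $[0,2N-1]$, and satisfy
\[
\varphi(x)=\sum_{k=0}^{2N-1}h_k\varphi(2x-k),\qquad\psi(x)=\sum_{k=0}^{2N-1}(-1)^kh_{2N-1-k}\,\varphi(2x-k).
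\]
The real polynomial $m(z)=\frac12\sum_kh_kz^k$ has degree $2N-1$, and $m(1)=1$. Its only zero in $|z|\le1$ is $z=-1$, of order $N$. In particular $h_0>0$. Finally,
\[
1-|m(e^{i\theta})|^2=|m(-e^{i\theta})|^2=\beta_N\Bigl(\sin^2\frac\theta2\Bigr),
\qquad
\beta_N(y)=\sum_{k\ge N}\binom{2N-1}{k}y^k(1-y)^{2N-1-k}.
\]

We shall prove that $\varphi$ does not change sign on $[0,1]$. The proof follows the zeros of the even and odd parts of a polynomial, as in the Hermite--Biehler theorem. Goodman and Micchelli \cite{GM} obtained positivity of refinable functions when all the zeros of $m$ lie in the left half-plane. Their theorem does not apply here, and we work in a half-disc instead.

\begin{proposition}\label{prop:phi}
For every $N\ge2$ we have $\varphi>0$ almost everywhere on $[0,1]$.
\end{proposition}
\begin{proof}
Define operators $T_0$ and $T_1$ on real polynomials by
\begin{equation}\label{eq:T}
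z^\epsilon(T_\epsilon p)(z^2)=m(z)p(z)+(-1)^\epsilon m(-z)p(-z),\qquad\epsilon=0,1.
\end{equation}
Let $\mathcal P$ be the set of all polynomials $T_{\epsilon_1}\cdots T_{\epsilon_n}1$, $n\ge0$. We claim that there is $c>0$ such that
\begin{equation}\label{eq:claim}
(T_\epsilon p)(0)\ge c\,p(0)>0\qquad\text{for all }p\in\mathcal P,\ \epsilon=0,1 .
\end{equation}

Let us see first that this suffices. Put $\varphi_0=\one_{[0,1)}$ and $\varphi_{n+1}(x)=\sum_kh_k\varphi_n(2x-k)$. These functions have norm one in $L^2$ and their Fourier transforms converge pointwise to that of $\varphi$. So $\varphi_n\to\varphi$ in $L^2$. For $x\in[0,1)$ the polynomials $p_{n,x}(z)=\sum_k\varphi_n(x+k)z^k$ satisfy $p_{0,x}=1$ and $p_{n+1,(x+\epsilon)/2}=T_\epsilon p_{n,x}$. In the limit, \eqref{eq:claim} gives
\[
\varphi\Bigl(\frac{x+\epsilon}2\Bigr)\ge c\,\varphi(x)\ge0,\qquad x\in[0,1).
\]
Thus the set $\{\varphi>0\}\cap[0,1)$ contains its preimage under $x\mapsto2x\bmod1$. By ergodicity it has measure $0$ or $1$. Since $h_0\ne0$, the left endpoint $x_0$ of the support of $\varphi$ satisfies $x_0=x_0/2$. So $x_0=0$, and the measure is $1$.

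For $N=2$ we have $(h_0,h_1,h_2,h_3)=\frac14(1+\sqrt3,\,3+\sqrt3,\,3-\sqrt3,\,1-\sqrt3)$. Every $p\in\mathcal P$ has the form $u+(1-u-v)z+vz^2$, and in these coordinates
\[
T_0(u,v)=\bigl(h_0u,\ h_3(1-u)+\tfrac v2\bigr),\qquad T_1(u,v)=\bigl(\tfrac u2+h_0(1-v),\ h_3v\bigr).
\]
Since $0.68<h_0<0.69$ and $|h_3|<0.19$, both maps preserve the rectangle $0\le u\le2$, $|v|\le2/5$, which contains $(1,0)$. This proves \eqref{eq:claim} with $c=1/2$.

From now on $N\ge3$. The identity $\beta_{N+1}(y)-\beta_N(y)=\binom{2N-1}{N}y^N(1-y)^N(2y-1)$ shows that
\begin{equation}\label{eq:beta}
\beta_N(y)\le\beta_3(y)=y^3(10-15y+6y^2),\qquad0\le y\le\tfrac12 .
\end{equation}

\emph{Step 1: bounds on the circle.} We show that every $p\in\mathcal P$ satisfies
\begin{equation}\label{eq:circle}
|p(e^{i\theta})|\le\tfrac52\ \text{ for all }\theta,\qquad|p(e^{i\theta})|\ge\tfrac12\ \text{ for }|\theta|\le\tfrac\pi2 .
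\end{equation}
Write $\varepsilon(\theta)=|m(-e^{i\theta})|$, an even function which increases on $[0,\pi]$. By \eqref{eq:beta} we have $\varepsilon(\pi/4)<0.158$, $\varepsilon(\pi/3)<0.322$, and $\varepsilon(\theta)\le0.4\,\theta^3$ for $0\le\theta\le\pi/2$. Therefore $\Sigma(\theta)=\sum_{r\ge1}\varepsilon(\theta/2^r)$ satisfies
\[
\Sigma(\pi/2)<0.186,\qquad\Sigma(2\pi/3)<0.388 .
\]
Let $p=T_{\epsilon_1}\cdots T_{\epsilon_n}1$, and assume by induction that all shorter products are bounded by $5/2$ on the circle. Iterating \eqref{eq:T} and using $|m|\le1$ on the circle, we get
\[
\Bigl|\,|p(e^{i\theta})|-\prod_{r=1}^n|m(e^{i\theta/2^r})|\,\Bigr|\le\tfrac52\,\Sigma(\theta).
\]
The product lies between $1-\Sigma(\theta)^2$ and $1$. Hence $\frac12\le|p(e^{i\theta})|\le\frac32$ for $|\theta|\le\pi/2$, and $|p(e^{i\theta})|\le2$ for $|\theta|\le2\pi/3$. The same bounds hold for the shorter products. If $2\pi/3\le|\theta|\le\pi$, the points $e^{i\theta/2}$ and $-e^{i\theta/2}$ lie in the first and the second of these arcs respectively. So \eqref{eq:T} and the Cauchy--Schwarz inequality give $|p(e^{i\theta})|\le(\frac94+4)^{1/2}=\frac52$. This closes the induction.

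\emph{Step 2: the filter on the right half-circle.} Let $\Omega=\{|z|\le1,\ \operatorname{Re}z\ge0\}$, and write
\[
\log\frac{1+z}{1-z}=\xi+i\tau .
\]
This maps $\Omega\setminus\{1\}$ onto the half-strip $\xi\ge0$, $|\tau|\le\pi/2$. The diameter of $\Omega$ goes to $\xi=0$ and its arc goes to $|\tau|=\pi/2$. For $z=e^{i\theta}$ on the arc put $q=\cot^2(\theta/2)=e^{2\xi}\ge1$. By \eqref{eq:beta},
\begin{equation}\label{eq:filter}
\Bigl|\frac{m(z)}{m(-z)}\Bigr|^2\ge q^3\,\frac{q^2+5q+10}{10q^2+5q+1}\ge q^{15/8}.
\end{equation}
The last inequality is an equality at $q=1$. It persists for $q\geq1$ because, with $v=q+1/q\ge2$,
\[
q\frac{d}{dq}\log\frac{10q^2+5q+1}{q^2+5q+10}=\frac{45v+198}{10v^2+55v+106}\le\frac98 .
\]

\emph{Step 3: zeros.} We show by induction that every $p\in\mathcal P$ has no zeros in $\Omega$ and satisfies $p(0)>0$. Assume this for $p$. Then
\[
R(z)=\frac{m(-z)p(-z)}{m(z)p(z)}
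\]
is analytic on $\Omega$ and vanishes to order at least $3$ at $z=1$. On the diameter $|R|=1$, since the coefficients are real. On the arc, \eqref{eq:circle} and \eqref{eq:filter} give $\log|R|\le\log5-\frac{15}8\xi$. The harmonic measure of the arc in $\Omega$ is
\[
\omega=\frac2\pi\arctan\frac{\sinh\xi}{\cos\tau}.
\]
The function $\log|R|+\frac{15}8\xi$ is subharmonic and bounded above. By the maximum principle,
\[
\log|R|\le\omega\log5-\tfrac{15}8\,\xi .
\]

Since $z=(\sinh\xi+i\sin\tau)/(\cosh\xi+\cos\tau)$, the sector $\Omega'=\{z\in\Omega:|\operatorname{Im}z|\le\operatorname{Re}z\}$ is given by $|\sin\tau|\le\sinh\xi$. Let $\xi_0=\log(1+\sqrt2)$, so that $\sinh\xi_0=1$. In $\Omega'$ we have $\omega\le\xi/\xi_0$. This is trivial for $\xi\ge\xi_0$. For $\xi<\xi_0$, convexity gives
\[
\omega\le\tfrac2\pi\arcsin(\sinh\xi)\le\sinh\xi\le\xi/\xi_0 .
\]
As $(\log5)/\xi_0<1.83$, we conclude that
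\begin{equation}\label{eq:R}
\log|R|\le-\xi/25\qquad\text{in }\Omega'.
\end{equation}

In particular $|R|<1$ on $\Omega'\setminus\{0\}$. The squares of these points fill $\Omega\setminus\{0\}$, so by \eqref{eq:T} neither $T_0p$ nor $T_1p$ vanishes there. At the origin, put $W=2mp$. Then $(T_0p)(0)=W(0)=h_0p(0)$ and $(T_1p)(0)=W'(0)$. As $z\to0$ along the positive axis,
\[
\log|R(z)|=-2z\,\frac{W'(0)}{W(0)}+o(z),\qquad\xi=2z+o(z).
\]
So \eqref{eq:R} gives $W'(0)\ge W(0)/25$. This closes the induction and proves \eqref{eq:claim} with $c=h_0/25$.
\end{proof}

\begin{theorem}\label{thm:daub}
Let $\psi$ be the extremal phase Daubechies wavelet with $N\ge2$ vanishing moments. Then $\psi$ is one-signed at $0$ and is not one-signed at $\infty$. Consequently:
\begin{enumerate}[\rm(A)]
\item Every measurable $f:\R\to[-\infty,+\infty]$ is almost everywhere the sum of a series \eqref{eq:series}, summed by levels or from right to left.
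\item A series \eqref{eq:series} summed from left to right converges to a finite sum at almost every point where its partial sums are bounded on one side.
\end{enumerate}
\end{theorem}
\begin{proof}
Orthonormality gives $h_0h_{2N-2}+h_1h_{2N-1}=0$. Hence, on $[0,1]$,
\[
\psi(x)=h_{2N-1}\varphi(2x)-h_{2N-2}\varphi(2x-1)=\frac{h_{2N-1}}{h_0}\,\varphi(x).
\]
By Proposition~\ref{prop:phi}, the constant term of $Z(x,\cdot)$ is nonzero and has a fixed sign for almost every $x$. So $\psi$ is one-signed at $0$.

Since $h_0h_{2N-1}\neq0$, the supports of $\varphi$ and $\psi$ both end exactly at $2N-1$. So the top coefficient $\psi(x+2N-2)$ is not identically zero on $[0,1]$. On the other hand,
\[
\int_0^1\psi(x)\psi(x+2N-2)\,dx=\langle\psi,\psi(\cdot+2N-2)\rangle=0 .
\]
The top coefficient must therefore take both signs on sets of positive measure, and $\psi$ is not one-signed at $\infty$. Now (A) follows from Theorem~\ref{thm:main} and (B) from Theorem~\ref{thm:onesided}.
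\end{proof}

For the reflected wavelet $\psi(2N-1-x)$ the two directions are exchanged. Its series therefore represent all measurable functions, infinite values included, in the usual order from left to right. We have not exhibited a continuous wavelet that is one-signed at no point of $[0,\infty]$. For summation by levels, the Haar wavelet is our only example with a negative answer.

\begin{thebibliography}{GKP}

\bibitem[AG]{AG} H.~Aimar and I.~G\'omez, \emph{Boundedness and concentration of random singular integrals defined by wavelet summability kernels}, arXiv preprint, January 2021.

\bibitem[Car]{Car} L.~Carleson, \emph{On the existence of boundary values for harmonic functions in several variables}, Ark. Mat. \textbf{4} (1962).

\bibitem[Dau]{Dau} I.~Daubechies, \emph{Ten lectures on wavelets}, SIAM, Philadelphia, 1992.

\bibitem[Gev]{Gev} G.~G. Gevorkyan, \emph{On the convergence of Franklin series to $+\infty$}, Math. Notes \textbf{106} (2019).

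\bibitem[GKP]{GKP} G.~G. Gevorkyan, K.~A. Keryan and M.~P. Poghosyan, \emph{Convergence to infinity for orthonormal spline series}, Acta Math. Hungar. \textbf{162} (2020).

\bibitem[GM]{GM} T.~N.~T. Goodman and C.~A. Micchelli, \emph{On refinement equations determined by P\'olya frequency sequences}, SIAM J. Math. Anal. \textbf{23} (1992).

\bibitem[Gun]{Gun} R.~F. Gundy, \emph{Martingale theory and pointwise convergence of certain orthogonal series}, Trans. Amer. Math. Soc. \textbf{124} (1966).

\bibitem[GK]{GK} R.~F. Gundy and K.~Kazarian, \emph{Stopping times and local convergence for spline wavelet expansions}, SIAM J. Math. Anal. \textbf{31} (2000).

\bibitem[KKR]{KKR} S.~E. Kelly, M.~A. Kon and L.~A. Raphael, \emph{Pointwise convergence of wavelet expansions}, Bull. Amer. Math. Soc. \textbf{30} (1994), 87--94.

\bibitem[Kon]{Kon} S.~V. Konyagin, \emph{Limits of indeterminacy of trigonometric series}, Mat. Zametki \textbf{44} (1988).

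\bibitem[Luz]{Luz} N.~N. Luzin, \emph{Integral and trigonometric series}, Moscow, 1915 (Russian).

\bibitem[Men]{Men} D.~E. Menshov, \emph{Sur la repr\'esentation des fonctions mesurables par des s\'eries trigonom\'etriques}, Mat. Sb. \textbf{9} (1941).

\bibitem[OT]{OT} R.~I. Ovsepyan and A.~A. Talalyan, \emph{Convergence of orthogonal series to $+\infty$}, Mat. Zametki \textbf{8} (1970).

\bibitem[Pog]{Pog} N.~B. Pogosyan, \emph{Representation of measurable functions by orthogonal series}, Mat. Sb. \textbf{98} (1975).

\bibitem[TA]{TA} A.~A. Talalyan and F.~G. Arutyunyan, \emph{On the convergence of Haar series to $+\infty$}, Mat. Sb. \textbf{66} (1965).

\end{thebibliography}

\end{document}
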